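\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vs}{\vspace{3mm}}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Bin}{Bin}

\title{Testing whether traces come from the same random string}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We are given $T$ outputs of the deletion channel with retention probability $p$, and must decide whether they came from one unknown uniformly random $n$-bit string or from $T$ independent ones. For $2\le T\le 1/p$ and $n\ge 1/p$, we show that the least possible error is, up to constant factors, $\exp(-\Theta(T^2p^{5/2}n^{1/2}+T^3p^5n))$. In this range, a common origin therefore becomes visible at length $n\asymp T^{-4}p^{-5}$. For two traces and $p\to0$ we obtain exact asymptotics. When $p^5n$ has a finite positive limit, the likelihood ratio converges in law to the normalized solution of the stochastic heat equation. When $p^5n\to\infty$, the least error is $\exp(-(1+o(1))p^5n/(72\sqrt3))$, and the two traces share $(1+o(1))p^5n/24$ nats of information.
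\end{abstract}

\maketitle

\section{Introduction}

The deletion channel with retention probability $p$ keeps each bit of its input independently with probability $p$ and outputs the kept bits in order. The output is called a \textit{trace}. Chase and Peres \cite{cp} proved that, for fixed $p$ and $\ep$, a constant number of traces determine a random $n$-bit string to within edit distance $\ep n$ with high probability.

\vs

Their algorithm begins by aligning the traces with one another, before any of the string is known. The tool for this is a test which compares block majorities in two pieces of traces and decides whether they have a common origin. For fixed $p$, the error bounds proved for it are stretched exponential in the length of the pieces.

\vs

We ask how good such a test can be. How long must two traces be before their common origin can be seen at all? How quickly does the error decay after that? How much is gained by comparing many traces at once?

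\vs

\noindent{\bf Definition.} Let $P$ be the joint law of $T$ independently generated traces of one uniformly random $n$-bit string. Let $Q$ be the joint law of traces of $T$ independent uniformly random $n$-bit strings. A test sees only the traces and guesses $P$ or $Q$. We write $\err=\err(n,p,T)$ for the minimum, over all tests, of the sum of the two error probabilities. Thus $\err=\E_Q\min(1,L)$, where $L=dP/dQ$, and blind guessing has error $1$.

\vs

Our first theorem gives the order of the exponent, uniformly in the three parameters.

\begin{theorem}\label{main}
There are absolute constants $C,c>0$ such that the following holds whenever $2\le T\le 1/p$ and $n\ge 1/p$. With
$$\Lambda:=T^2p^{5/2}n^{1/2}+T^3p^5n,$$
we have
$$\max\left(\tfrac12e^{-C\Lambda},\ 1-C\sqrt{\Lambda}\right)\le\err\le Ce^{-c\Lambda}.$$
\end{theorem}

Suppose that $p\le1/2$ and $pn\to\infty$. It follows that, for arbitrary $T\ge2$, we have $\err\to0$ if and only if $T^4p^5n\to\infty$. (If $T>1/p$, use only $\lfloor1/p\rfloor$ of the traces.) Two traces thus need a source of length about $p^{-5}$, although they have bits in common as soon as the length passes $p^{-2}$. For long strings the exponent is cubic in $T$, which exceeds the sum of the exponents of all $\binom T2$ pairs by a factor of order $T$.

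\vs

For two traces we can identify the limits exactly. Let $Z(t,y)$ solve the stochastic heat equation $\partial_tZ=\frac12\partial_y^2Z+\xi Z$ with $Z(0,\cdot)=\delta_0$, where $\xi$ is space-time white noise. Put $\mc Z_t=\sqrt{2\pi t}\,Z(t,0)$. The law of $\log\mc Z_t$ is the crossover distribution of the KPZ equation, which is known explicitly \cite{acq,ss}.

\begin{theorem}\label{window}
Let $T=2$, $p\to0$ and $p^5n\to2t\in(0,\infty)$. Then, under $Q$, the likelihood ratio $L$ converges in law to $\mc Z_t$. In particular, $\err\to\E\min(1,\mc Z_t)$.
\end{theorem}

\begin{theorem}\label{exponent}
Let $T=2$, $p\to0$ and $p^5n\to\infty$. For each fixed $s\in(0,1)$,
\begin{equation}\label{renyi}
\log\E_QL^s=\left(\frac{s^3-s}{48}+o(1)\right)p^5n.
\end{equation}
Moreover, if $U,V$ are two traces of one uniformly random $n$-bit string, then
$$\log\frac1\err=(1+o(1))\frac{p^5n}{72\sqrt3}\qquad\text{and}\qquad I(U;V)=(1+o(1))\frac{p^5n}{24}.$$
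\end{theorem}

In Theorem \ref{exponent}, $n$ may grow arbitrarily fast, so the theorem also covers taking $n\to\infty$ before $p\to0$. Section \ref{application} uses it to find the sharp threshold for pairing up shuffled traces of many strings. We do not determine exact constants for $T\ge3$, and we make no claims about running time.

\section{Related Work}

Holden, Pemantle, Peres and Zhai \cite{hppz} used the signs of block sums to align a trace with an already reconstructed part of a random string. The test in \cite[Sections 5 and 6]{cp} compares two traces in the same manner. It is the closest predecessor of this paper, and our test also uses block sums. See \cite{cdlss} for approximate reconstruction at small deletion rates, and \cite{bvw} for recent progress on exact reconstruction.

\vs

The information between a random string and a single trace has been studied in connection with channel capacity. Jeong and Pernice \cite{jp} showed that its rate is positive for every $p>0$. The cubic order of this rate as $p\to0$ is the subject of \cite{cubic}. In those problems the trace is compared with the source itself, whereas here the source is never seen. We know of no earlier determination of the detection threshold, or of the order of the error exponent, for two or more traces.

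\vs

The analogy between sequence alignment and directed polymers goes back to Hwa and L\"assig \cite{hl}. Our proof of Theorem \ref{window} follows the chaos expansion method of Alberts, Khanin and Quastel \cite{akq1}; see also \cite{csz}. Those papers treat independent weights, while our weights are the products $U_iV_j$ of bits of the two traces. Bounding fractional moments by coarse graining is a method from polymer theory \cite{cv,lacoin}. Nakashima \cite{nakashima} used it to transfer an exact constant from the continuum polymer to the lattice.

\vs

We need the following known facts about the continuum model. Let $\rho_t(y)=(2\pi t)^{-1/2}e^{-y^2/2t}$, and define
$$Z(t',y;t,z)=\sum_{r\ge0}\ \int_{t'<t_1<\dots<t_r<t}\int_{\mathbb R^r}\ \prod_{l=0}^r\rho_{t_{l+1}-t_l}(y_{l+1}-y_l)\prod_{l=1}^r\xi(dt_l\,dy_l),$$
where $(t_0,y_0)=(t',y)$ and $(t_{r+1},y_{r+1})=(t,z)$. The series converges in $L^2$, its mean is $\rho_{t-t'}(z-y)$, and $\mc Z_t=Z(0,0;t,0)/\rho_t(0)$.

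\begin{lemma}\label{she}
\begin{enumerate}
\item[(i)] The field $Z$ has a continuous nonnegative version, and its law is invariant under translations of space and time. Its values over disjoint time intervals are independent. For $t''<t'<t$,
$$Z(t'',y;t,z)=\int Z(t'',y;t',y')Z(t',y';t,z)\,dy'.$$
\item[(ii)] The law of the process $(y,z)\mapsto Z(0,y;t,z+d)/\rho_t(z+d-y)$ does not depend on $d\in\mathbb R$.
\item[(iii)] For every real $s>0$, we have $\lim_{t\to\infty}t^{-1}\log\E\mc Z_t^s=\gamma(s):=(s^3-s)/24$.
\end{enumerate}
\end{lemma}

Part (i) is in \cite{akq2}. Part (ii) can be read off from the series, since shears preserve white noise. Part (iii) is a theorem of Das and Tsai \cite{dt}.

\section{Notation}

Bits take the values $\pm1$, logarithms are natural, $q=1-p$ and $m=pn$. We write $U(i,j]$ for $U_{i+1}\cdots U_j$, and $D$ for the relative entropy $\E_P\log L$. For $T=2$ we have $D=I(U;V)$. The letters $C,c$ denote positive constants whose values may vary.

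\vs

When convenient, we continue the source and the retention decisions past position $n$. Let $g(k)$ be the position of the $k$th retained bit, and let
$$f_k(\nu)=\PP(g(k)=\nu)=p\,\PP(\Bin(\nu-1,p)=k-1).$$
For $p\le3/4$ we have
\begin{equation}\label{sup}
f_k(\nu)\le\frac{Cp}{\sqrt k},\qquad f_k(\nu)f_{k'}(\nu)\le\frac{Cp^2}{\max(k,k')}.
\end{equation}
The first bound follows from the usual bound on the largest binomial probability if $\nu p\ge k/2$, and from Chernoff's inequality otherwise. The second follows from the first if $k/2\le k'\le k$. If $k'<k/2$, then one of the two factors is at most $Cpe^{-ck}$, again by Chernoff's inequality. The local limit theorem for the binomial distribution gives
\begin{equation}\label{llt}
f_k(\nu)=p\,\rho_k(p\nu-k)+o(p/\sqrt k)\qquad(k\to\infty,\ p\to0),
\end{equation}
uniformly in $\nu$. Comparison with the Dirichlet integral gives
\begin{equation}\label{dirichlet}
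\sum_{\substack{k_1,\dots,k_r\ge1\\ k_1+\dots+k_r\le M}}\ \prod_{l=1}^r k_l^{-1/2}\le\frac{(\pi M)^{r/2}}{\Gamma(r/2+1)}.
\end{equation}

A \textit{chain} of size $r\ge0$ is a set $\cc=\{(i_1,j_1),\dots,(i_r,j_r)\}$ of pairs of positive integers, strictly increasing in both coordinates. Put $(UV)_\cc=\prod_l U_{i_l}V_{j_l}$. A chain is determined by its two projections. Hence these monomials are orthonormal when all the bits of $U$ and $V$ are independent and uniform.

\section{Sketch of Argument}

The source gives $T$ traces a small common bias in every window. Over a stretch of $b$ trace bits, the traces drift apart by about $\sqrt b$, so we can compare them in about $\sqrt b$ windows. Each window contributes $(Tp)^2$ to the exponent. This accounts for the first term of $\Lambda$.

\vs

To do better, we guess the drift of every trace once per stretch. The guesses cost $O(T)$ in the exponent, which is affordable when $(Tp)^2\sqrt b\gg T$. The choice $b\asymp T^{-2}p^{-4}$ gives the second term of $\Lambda$. For the converse, we reveal where the bits of the earlier traces came from, and bound by a second moment how much this tells us about the next trace.

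\vs

For two traces, $L$ is an average over alignments, and so is the partition function of a polymer with weights $1+U_iV_j$. Near the diagonal these weights behave like white noise, which leads to Theorem \ref{window}. For Theorem \ref{exponent} we cut the traces into stretches of continuum duration $t$. Revealing the exact cuts gives one inequality. Summing over approximate cuts gives the other, at a cost of $O(\log t)$ per stretch against a main term of order $t$.

\section{Test}

We use two large absolute constants, choosing first $K_0$ and then $K_1$. In this section and the next, $C$ and $c$ do not depend on them. By deleting further bits ourselves, we can replace $p$ by $p/K_0$, which changes $\Lambda$ by a bounded factor. The upper bound in Theorem \ref{main} is trivial for bounded $\Lambda$. We may therefore assume that
$$Tp\le1/K_0\qquad\text{and}\qquad\Lambda\ge5K_1.$$
Set
$$\ell=\min\left(n,\left\lceil\frac{K_1}{T^2p^5}\right\rceil\right),\qquad J=\lfloor n/\ell\rfloor,\qquad b=p\ell,\qquad\sigma=T^2p^2\sqrt b.$$
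Then $\sigma\le\sqrt{2K_1}\,T$, and $m\le2Jb$ gives $\Lambda\le\sqrt{2J}\sigma+2J\sigma^2/T$. Consequently,
\begin{equation}\label{params}
\Lambda\le5\sqrt{K_1}\,J\sigma\le8K_1TJ,\qquad\sigma\ge\sqrt{K_1},\qquad\sigma\ge\sqrt{K_1}\,T\ \text{ if }J\ge2.
\end{equation}
In particular, $b\ge Tpb\ge\sigma^2\ge K_1$. Let $h=\lceil K_0\sqrt b\rceil$ and $H=\lfloor b/(16h)\rfloor$, so that $H\ge b/(32h)\ge\sqrt b/(64K_0)$.

\vs

A \textit{cutting} assigns to each trace $a\in\{1,\dots,T\}$ multiples of $h$,
$$0=e_{a,0}\le e_{a,1}\le\dots\le e_{a,J-1},$$
subject to
\begin{equation}\label{cutting}
\sum_{a=1}^T\sum_{j=1}^{J-1}\left|\frac{e_{a,j}-e_{a,j-1}}h-\left\lfloor\frac bh\right\rfloor\right|\le3T(J-1).
\end{equation}
Put $e_{a,J}=\infty$. At most $2^d\binom{4d}d\le32^d$ vectors in $\mathbb Z^d$ have $\ell^1$ norm at most $3d$, so there are at most $32^{T(J-1)}$ cuttings.

\vs

Given a cutting, we form a \textit{bin} $(j,k)$ for each $1\le j\le J$ and $1\le k\le H$. It receives from each trace $a$ the $4h$ bits with indices in
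$$e_{a,j-1}+\big((8k-1)h,\ (8k+3)h\big].$$
If an index exceeds $e_{a,j}$ or the length of the trace, we use a fresh random sign in its place. Each bin holds $M=4hT$ signs, and no trace bit is used twice. Let $S_{j,k}$ be the sum of the signs in the bin, and put
$$S=\sum_{j,k}\cos\left(S_{j,k}/\sqrt M\right),\qquad\mu=\cos^M(1/\sqrt M)\in[1/2,2/3].$$
Let $c_0=1/2048$. The test declares a \textit{match}, that is, it guesses $P$, if some cutting has
$$S\le JH\left(\mu-c_0Tp/5\right).$$

\section{Properties of Test}

The next two lemmas bound the two kinds of error. Together with \eqref{params}, they prove the upper bound in Theorem \ref{main}.

\begin{lemma}
Under $Q$, a match is declared with probability at most $\exp(-cJ\sigma/K_0)$.
\end{lemma}

\begin{proof}
For a fixed cutting, $S$ is a sum of $JH$ independent variables in $[-1,1]$, each of mean $\mu$. By Hoeffding's inequality, this cutting produces a match with probability at most $\exp(-cJHT^2p^2)\le\exp(-cJ\sigma/(64K_0))$. If $J=1$, there is only one cutting. If $J\ge2$, then $\sigma\ge\sqrt{K_1}\,T$, so for large $K_1$ the union bound over cuttings costs at most half of the exponent.
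\end{proof}

\begin{lemma}
Under $P$, a match fails to be declared with probability at most $3e^{-TJ}+\exp(-cJ\sigma/K_0)$.
\end{lemma}

\begin{proof}
Divide the source into $J$ blocks of length $\ell$, adding the remainder to the last block. Let $N_a(i)$ count the positions up to $i$ that trace $a$ retains, and let
$$\Delta_{a,j}=\max_{0\le i\le\ell}\big|N_a((j-1)\ell+i)-N_a((j-1)\ell)-pi\big|.$$
These variables are independent, and Doob's inequality gives $\E\exp(\Delta_{a,j}/\sqrt b)\le C$. So for an absolute constant $C_1$, with probability at least $1-e^{-TJ}$,
\begin{equation}\label{drift}
\sum_{a,j}\Delta_{a,j}\le C_1TJ\sqrt b.
\end{equation}
On this event, $e_{a,j}=h\lfloor N_a(j\ell)/h\rfloor$ for $j<J$ defines a cutting, provided $K_0\ge2C_1$. Indeed, each summand in \eqref{cutting} is at most $2+\Delta_{a,j}/h$. We show that this cutting is likely to produce a match.

\vs

All trace bits in the bins $(j,\cdot)$ come from block $j$. Call $(a,j)$ \textit{bad} if $\Delta_{a,j}>h$. By \eqref{drift}, at most $C_1TJ/K_0$ pairs are bad. Suppose that $(a,j)$ is not bad and that trace $a$ retains position $(j-1)\ell+i$, where $1\le i\le\ell$. The index of that bit lies in $e_{a,j-1}+pi+[-h,2h)$. Since $b\ge16Hh$, we conclude the following.
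\begin{enumerate}
\item[(a)] The bit can be in bin $(j,k)$ only if $(8k-3)h<pi\le(8k+4)h$. These ranges are disjoint for different $k$.
\item[(b)] The bit is in bin $(j,k)$ if $8kh<pi\le(8k+1)h$ and $1\le k\le H$. We call such positions \textit{central}.
\end{enumerate}
Also, if $(a,J)$ is not bad, no bit of trace $a$ from the added remainder is in a bin.

\vs

Let $R=T^2p^2n$, and note that $R\ge TJ\cdot Tpb\ge K_1TJ$. There are at least $JH\lfloor h/p\rfloor\ge n/128$ central positions. Each is retained by exactly two traces with probability at least $T^2p^2/8$. By Chernoff's inequality, the number $Y_0$ of central positions retained exactly twice satisfies
\begin{equation}\label{doubles}
Y_0\ge c_0R
\end{equation}
except with probability $e^{-cR}\le e^{-TJ}$.

\vs

Call a position of block $j$ \textit{spoiled} if at least three traces retain it, or if exactly two do and $(a,j)$ is bad for one of them. Let $X$ be the total number of retained copies of spoiled positions. For a deterministic set $B$ of at most $C_1TJ/K_0$ pairs, let $X_B$ be the same count with $B$ in the role of the bad set. It is a sum of independent terms, one for each position, and
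$$\log\E e^{X_B}\le e^2\cdot2\ell|B|\cdot Tp^2+n\sum_{r\ge3}\frac{(eTp)^r}{r!}\le\frac{CR}{K_0}.$$
There are at most $2^{TJ}\le e^{R/K_1}$ sets $B$. By Markov's inequality, outside a further event of probability $e^{-TJ}$ we have
\begin{equation}\label{spoiled}
X\le c_0R/12.
\end{equation}

Condition on retention decisions satisfying \eqref{drift}, \eqref{doubles} and \eqref{spoiled}, and on the source bits at spoiled positions. By (a), each unspoiled position feeds at most one bin, so the $S_{j,k}$ are now independent. Suppose that a bin contains $X'$ copies of spoiled positions, and that $Y'$ unspoiled positions occur in it twice. Write $\vartheta=1/\sqrt M$. Since $0\le\cos2\vartheta\le\cos^4\vartheta$,
$$\E\cos(\vartheta S_{j,k})\le(\cos\vartheta)^{M-X'-2Y'}(\cos2\vartheta)^{Y'}\le\mu^{1+(2Y'-X')/M}\le\mu+\frac{X'}M-\frac{Y'}{5M}.$$
The last step uses that the derivative of $y\mapsto\mu^{1+y}$ lies in $[-1,-1/10]$ for $|y|\le1$. Summed over the bins, $X'$ totals at most $X$, and by (b), $Y'$ totals at least $Y_0-X$. As $R/M\ge4TpJH$, the conditional mean of $S$ is at most
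$$JH\mu-\frac{c_0R}{10M}\le JH(\mu-2c_0Tp/5).$$
Hoeffding's inequality finishes the proof.
\end{proof}

\section{Optimality of Test}

We first compare a trace with a partially revealed source. Let $x$ be uniformly random. Obtain $\tilde x\in\{0,\pm1\}^n$ by keeping each bit of $x$ in place with probability $\kappa$, independently, and replacing the others by $0$. Let $U$ be an independently generated trace of $x$.

\begin{lemma}\label{second}
Condition on $|U|=\alpha$, where $1\le\alpha\le3n/4$. The density of $(U,\tilde x)$ with respect to the product of its marginals has second moment at most $\exp(C(y+y^2))$ under that product, where $y=\kappa\alpha^{3/2}/n$.
\end{lemma}

\begin{proof}
The retained positions form a uniformly random $\alpha$-subset of $\{1,\dots,n\}$. This is also the law of $g(1),\dots,g(\alpha)$ given $g(\alpha+1)=n+1$, for any retention probability. In this proof, we define $g$ and $f$ using the retention probability $p'=\alpha/n$, so that $f_{\alpha+1}(n+1)\ge cp'/\sqrt\alpha$.

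Given the retained positions, the density is $\prod_i(1+U_i\tilde x_{g(i)})$. Expanding and averaging gives $\sum_\cc\psi(\cc)(U\tilde x)_\cc$, where
$$\psi(\cc)=\frac{\prod_{l=0}^rf_{k_l}(\nu_l)}{f_{\alpha+1}(n+1)}.$$
Here $(k_l,\nu_l)$ are the successive increments of the path from $(0,0)$ through $\cc$ to $(\alpha+1,n+1)$. Let $l^*$ be an index with largest $k_l$. By \eqref{sup},
$$\psi(\cc)\le C\sqrt{r+1}\prod_{l\ne l^*}f_{k_l}(\nu_l),\qquad\sum_\nu f_k(\nu)^2\le\frac{Cp'}{\sqrt k}.$$
The chain is determined by $l^*$ and the other $r$ increments. The monomials are orthogonal, with squared norm $\kappa^r$. By \eqref{dirichlet}, the second moment is therefore at most
$$1+\sum_{r\ge1}C(r+1)^2\frac{(Cy)^r}{\Gamma(r/2+1)}.$$
To finish, absorb $C(r+1)^2$ into $C^r$ and use $\sum_{r\ge0}z^r/\Gamma(r/2+1)\le e^{z^2+2z}$ for $z\ge0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
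The length $|U|$ is independent of $\tilde x$. Given $|U|=\alpha\le3n/4$, Lemma \ref{second} and Jensen's inequality bound the mutual information of $U$ and $\tilde x$ by $C(y+y^2)$. For larger $\alpha$ it is at most $\kappa n\log2$. Since $p\le1/2$, Chebyshev's inequality gives $\PP(|U|>3n/4)\le16p/n$. Since $m\ge1$, we have $\E|U|^3\le Cm^3$. Hence
$$I(U;\tilde x)\le C(\kappa p\sqrt m+\kappa^2p^2m).$$
Now $Q$ is the product of the marginals of $P$, so
$$D=\sum_{a=2}^TI\big(U^{(a)};U^{(1)},\dots,U^{(a-1)}\big).$$
For the $a$th term, let $\tilde x$ reveal the positions retained by at least one of the first $a-1$ traces. Then $\kappa\le Tp$, and those traces are independent of $U^{(a)}$ given $\tilde x$. Data processing yields $D\le C\Lambda$. We conclude with the standard inequalities $\err\ge\frac12e^{-D}$ and $\err\ge1-\sqrt{D/2}$; see \cite[Section 2.4]{tsybakov}.
\end{proof}

\section{The Likelihood Ratio of Two Traces}

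From now on $T=2$ and $p\to0$. The traces are $U$ and $V$, with position maps $g$ and $g'$. Say that $(i,j)$ is a \textit{coincidence} if $g(i)=g'(j)$. Given the retention decisions, the density of the traces with respect to independent uniform bits is $\prod(1+U_iV_j)$, the product being over coincidences.

\vs

Our units of space and time are
$$w=\lceil2/p^2\rceil,\qquad\tau=w\lceil w/2\rceil\sim2/p^4.$$
We \textit{rescale} $(i,j)$ to $(i/\tau,(j-i)/w)$. Each lattice point then accounts for area $v^2$, where $v=(\tau w)^{-1/2}\sim p/w$. Let
$$u(k,k')=\sum_\nu f_k(\nu)f_{k'}(\nu)$$
be the probability that $(k,k')$ is a coincidence. By \eqref{llt}, when $k\asymp\tau$ and $k'-k=O(w)$,
\begin{equation}\label{kernel}
u(k,k')\sim p\,\rho_{2k}(k'-k)\sim v\,\rho_{k/\tau}\big((k'-k)/w\big).
\end{equation}
Also $u(k,k')\le Cp/\sqrt k$. The function $u(k,\cdot)/p$ is the law of $1+\Bin(g(k)-1,p)$, which has mean $k+q$ and variance at most $2k$. Therefore, for $y\ge2$,
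\begin{equation}\label{squares}
\sum_{k'}u(k,k')^2\le\frac{Cp^2}{\sqrt k},\qquad\sum_{k':|k'-k|>y}u(k,k')^2\le\frac{Cp^2}{\sqrt k}\cdot\frac k{y^2}.
\end{equation}

The next lemma says that the dependence among the products $U_iV_j$ disappears in the limit. Fix $t>0$. Let $\Omega_r$ be the set of $r$-tuples of points $(t_l,y_l)$ in the plane with $0<t_1<\dots<t_r<t$.

\begin{lemma}\label{chaos}
Let $\psi=\psi_p$ be finitely supported functions on chains, and let $\Psi_r$ be continuous functions on $\Omega_r$. Assume the following.
\begin{enumerate}
\item[(a)] For every $r\ge0$, after rescaling, $v^{-r}\psi-\Psi_r\to0$ uniformly over the chains in any compact subset of $\Omega_r$.
\item[(b)] For every $\ep>0$ there are $r_0$ and compact sets $\mc K_r\subset\Omega_r$, $r\le r_0$, such that for small $p$ the sum of $\psi(\cc)^2$ over all chains not rescaling into these sets is at most $\ep$.
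\end{enumerate}
If the bits of $U$ and $V$ are independent and uniform, then $\sum_\cc\psi(\cc)(UV)_\cc$ converges in law to $\sum_r\int_{\Omega_r}\Psi_r\,d\xi^{\otimes r}$.
\end{lemma}

\begin{proof}
For a bounded rectangle $B$ at positive times, let $\xi_p(B)=v\sum U_iV_j$, summed over the $(i,j)$ that rescale into $B$. We claim that the $\xi_p(B)$ converge jointly in law to the $\xi(B)$. A fixed linear combination of them has the form $\sum_iU_iA_i$, where $A_i=\sum_ja_{ij}V_j$ and $a_{ij}=O(v)$. There are $O(\tau)$ values of $i$, and $a_{ij}=0$ unless $|i-j|=O(w)$. Thus $\max_i|A_i|=O(vw)\to0$.

The mean of $\sum_iA_i^2$ is a Riemann sum for the variance of the same combination of the $\xi(B)$. Each $A_i$ is independent of all but $O(w)$ of the others, and $\E A_i^4=O(\tau^{-2})$. So $\sum_iA_i^2$ has variance $O(w/\tau)\to0$. Lindeberg's theorem, applied conditionally on $V$, proves the claim.

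\vs

Given $\ep$, take a grid in the plane so fine that every product $B_1\times\dots\times B_r$ of grid rectangles meeting $\mc K_r$ has its closure in $\Omega_r$. Replace $\Psi_r$ by one of its values on each such product, and by zero elsewhere and for $r>r_0$. Replace $\psi$ by $v^r$ times this step function. By (a), (b) and orthonormality, for a fine enough grid and small $p$, the change in the sum has second moment at most $2\ep$. By Fatou's lemma and the It\^o isometry, the same holds for the proposed limit.

In each product that we kept, the rectangles are separated in time. Since $w=o(\tau)$, for small $p$ any choice of one lattice point from each $B_l$ is a chain. The modified sum is thus a fixed linear combination of the products $\prod_l\xi_p(B_l)$, and the modified limit is the same combination of the products $\prod_l\xi(B_l)$. Apply the claim and let $\ep\to0$.
\end{proof}

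\begin{proof}[Proof of Theorem \ref{window}]
Here $m/\tau\to t$. The lengths $\alpha=|U|$ and $\beta=|V|$ have the same joint law under $P$ and $Q$, and $(\alpha-m)/w$ and $(\beta-m)/w$ are tight. It suffices to prove the theorem conditionally on lengths for which both ratios converge. Let $z=\lim(\beta-\alpha)/w$. Constants in this proof may depend on $t$ and on these limits.

Given the lengths, $L=\sum_\cc\psi(\cc)(UV)_\cc$, where $\psi(\cc)$ is the conditional probability that all points of $\cc$ are coincidences. Let $(k_l,k_l')$, for $0\le l\le r$, be the increments of the path from $(0,0)$ through $\cc$ to $(\alpha+1,\beta+1)$. As in Lemma \ref{second},
\begin{equation}\label{psi}
\psi(\cc)=\frac{\sum_{\nu_0+\dots+\nu_r=n+1}\prod_{l=0}^rf_{k_l}(\nu_l)f_{k_l'}(\nu_l)}{f_{\alpha+1}(n+1)f_{\beta+1}(n+1)}.
\end{equation}

We check condition (a) of Lemma \ref{chaos}. Suppose that $k\asymp\tau$ and $k'-k=O(w)$. By \eqref{llt}, the probability mass function $f_kf_{k'}/u(k,k')$ is uniformly within $o(p/\sqrt\tau)$ of the Gaussian density with mean $(k+k')/(2p)$ and variance $k/(2p^2)$. It is then also close to that density in $\ell^1$, so such approximations survive a fixed number of convolutions. The means and variances for the $r+1$ increments add up to those for $(\alpha+1,\beta+1)$. Moreover, $n+1$ is within $O(1)$ standard deviations of the total mean. The Gaussian factors in \eqref{psi} therefore cancel, and on compact sets
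$$\psi(\cc)\sim\frac{\prod_{l=0}^ru(k_l,k_l')}{u(\alpha+1,\beta+1)}.$$
By \eqref{kernel}, condition (a) holds with the kernels of $Z(0,0;t,z)/\rho_t(z)$.

\vs

For (b), note that the denominator in \eqref{psi} is at least $cp^2/m$. Let $l^*$ be an index with largest $k_l$. Apply the second bound of \eqref{sup} to that increment, and sum freely over the other $\nu_l$. This gives
$$\psi(\cc)\le C(r+1)\prod_{l\ne l^*}u(k_l,k_l').$$
By \eqref{squares} and \eqref{dirichlet}, the sum of $\psi(\cc)^2$ over chains of size $r$ is at most
$$C(r+1)^3\frac{(Cp^2\sqrt m)^r}{\Gamma(r/2+1)}.$$
As $p^2\sqrt m$ is bounded, large $r$ contribute little. For fixed $r$ and small $\delta$, the chains with some $k_l\le\delta\tau$ contribute $O_r(\sqrt\delta)$ by the first bound in \eqref{squares}. Those with $|k_l-k_l'|>w/\delta$ for some $l\ne l^*$ contribute $O_r(\delta^2)$ by the second. The remaining chains rescale into a compact subset of $\Omega_r$.

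So $L$ converges in law to $Z(0,0;t,z)/\rho_t(z)$. By Lemma \ref{she}(ii), this has the law of $\mc Z_t$.
\end{proof}

\section{Analysis of the Error Exponent}

Throughout this section $p\to0$ and $\theta:=p^5n/2\to\infty$. Write $\Phi_n(s)=\E_QL^s$. Then \eqref{renyi} is the assertion that $\theta^{-1}\log\Phi_n(s)\to\gamma(s)$.

\begin{lemma}\label{exactcuts}
For $0<s<1$ we have $\liminf\theta^{-1}\log\Phi_n(s)\ge\gamma(s)$. Also $\limsup D/\theta\le1/12$.
\end{lemma}

\begin{proof}
Fix $t$, and divide the source into $J=\lfloor\theta/t\rfloor$ blocks whose lengths $n_j$ differ by at most $1$. Then $p^5n_j\to2t$. Under either hypothesis, $(U,V)$ is obtained by concatenating independent pairs of traces of the blocks. Data processing gives
$$\Phi_n(s)\ge\prod_j\Phi_{n_j}(s),\qquad D\le\sum_jD_j,$$
where $D_j$ is the relative entropy for length $n_j$. Likelihood ratios have mean $1$, so Theorem \ref{window} gives $\Phi_{n_j}(s)\to\E\mc Z_t^s$. Letting $t\to\infty$ and using Lemma \ref{she}(iii) proves the first assertion.

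For a source of length $n_j$, apply Lemma \ref{second} with $\tilde x$ revealing the positions retained by $V$, so that $\kappa=p$. Since $V$ is a function of $\tilde x$, the quantity $\E_Q[L^2;|U|\le2pn_j]$ is bounded in terms of $t$. Since $L\le2^{n_j}$, the event $|U|>2pn_j$ contributes at most $n_je^{-cpn_j}\to0$ to $D_j$. Hence $D_j\to\E\mc Z_t\log\mc Z_t$. By Jensen's inequality, this is at most $(s-1)^{-1}\log\E\mc Z_t^s$ for every $s>1$. Let $t\to\infty$ and then $s\downarrow1$, noting that $\gamma'(1)=1/12$.
\end{proof}

For the reverse inequality we must do without exact cuts. Work under $P$ with the infinite source, and let $N(i)$ count the bits of $V$ whose source position is at most $g(i)$. The pairs $\big(U_i,V(N(i-1),N(i)]\big)$ are independent and identically distributed. In particular, $N$ is a random walk. Its steps have generating function $(q+pz)/(1+q-qz)$, mean $1$ and variance $2q$. Thus $\E e^{\lambda(N(k)-k)}\le e^{C\lambda^2k}$ for $|\lambda|\le c$. By \eqref{sup},
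$$\PP(N(k)=j)=\PP\big(g'(j)\le g(k)<g'(j+1)\big)\le C/\sqrt k.$$
For positive integers $t$ we deduce that
\begin{equation}\label{walk}
\PP(N(\tau)=j)\le\frac Cwe^{-|j-\tau|/w},\qquad\PP\big(|N(t\tau)-t\tau|\ge yw\big)\le e^{Ct-y}.
\end{equation}
For the second bound, take $\lambda=\pm1/w$. For the first, split the walk into two halves. One of them deviates from its mean by at least $|j-\tau|/2$, which we bound with $\lambda=\pm2/w$. The other must then take a prescribed value.

\vs

We now describe one stretch whose endpoints are known only to within $w$. Fix integers $t\ge1$ and $d$. Choose $\eta$ uniformly from $\{0,\dots,w-1\}$, and renumber $V$ so that its first bit has index $\eta+1$. Consider the law of
$$\big(U(0,t\tau],\ V(w,t\tau+dw]\big)$$
restricted to the event that $\eta+N(t\tau)$ lies in $\mc I_d:=t\tau+[dw,(d+1)w)$. Let $F_d$ be the density of this sub-probability measure with respect to independent uniform bits.

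\begin{lemma}\label{stretch}
Fix $s\in(0,1)$ and $\ep>0$. If $t$ is large enough, then for every integer $d$,
$$\lim_{p\to0}\E F_d^s<\phi:=e^{(\gamma(s)+\ep)t},$$
where the expectation is over independent uniform bits.
\end{lemma}

\begin{proof}
The constant term of $F_d$ is $\PP(\eta+N(t\tau)\in\mc I_d)$. The coefficient of a nonempty chain within the stated ranges of indices is
$$\frac1w\sum_{\eta=0}^{w-1}u(i_1,j_1-\eta)\prod_{l=2}^ru(i_l-i_{l-1},j_l-j_{l-1})\cdot\PP\big(j_r+N(t\tau-i_r)\in\mc I_d\big).$$
On compact subsets of $\Omega_r$, the restriction on the indices is eventually vacuous. By \eqref{kernel} and the central limit theorem for $N$, condition (a) of Lemma \ref{chaos} holds with the kernels of
$$\mc F_d=\int_0^1\int_0^1Z(0,y;t,d+z)\,dy\,dz.$$
For (b), drop the last factor and move the square inside the average over $\eta$. Then \eqref{squares} and \eqref{dirichlet} apply as in the proof of Theorem \ref{window}. The chains with $i_r\ge(t-\delta)\tau$ also contribute $O_r(\sqrt\delta)$, because their last increment is confined to an interval of length $\delta\tau$. So $F_d$ converges in law to $\mc F_d$. As $\E F_d\le1$, we get $\E F_d^s\to\E\mc F_d^s$.

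\vs

For $y,z\in[0,1]$ we have $\rho_t(d+z-y)\le2\rho_t(z-y)$. Lemma \ref{she}(ii) therefore gives $\E\mc F_d^s\le2\E\mc F_0^s$. By Lemma \ref{she}(i),
$$Z(-1,0;t+1,0)\ge W:=\int_0^1\int_0^1Z(-1,0;0,y)Z(0,y;t,z)Z(t,z;t+1,0)\,dy\,dz.$$
Condition on the noise during $[0,t]$. The two outer factors are independent, with means at least $c$ and second moments at most $C$. So $W$ has conditional mean at least $c\mc F_0$ and conditional second moment at most $C\mc F_0^2$, with absolute constants. The Paley--Zygmund inequality gives $\E\mc F_0^s\le C\,\E W^s\le C\,\E\mc Z_{t+2}^s$. Now use Lemma \ref{she}(iii).
\end{proof}

\begin{lemma}\label{roughcuts}
For $0<s<1$ we have $\limsup\theta^{-1}\log\Phi_n(s)\le\gamma(s)$.
\end{lemma}

\begin{proof}
Fix $\ep$, a large integer $t$, and $\phi$ as in Lemma \ref{stretch}. Let $K$ be a large constant depending only on $s$. For small $p$ we have $\E F_d^s\le\phi$ for all $|d|\le Kt$. Put
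$$J=\left\lfloor\frac{(1-1/t)m}{(t+1)\tau}\right\rfloor,\qquad i_k'=k(t+1)\tau,\qquad i_k=i_k'-t\tau\qquad(1\le k\le J).$$
Each stretch $(i_k,i_k']$ is preceded by a gap of $\tau$ steps. The \textit{itinerary} of the walk is the list of integers
$$y_k=\left\lfloor\frac{N(i_k)-i_k}w\right\rfloor,\qquad z_k=\left\lfloor\frac{N(i_k')-i_k'}w\right\rfloor.$$
Set $z_0=0$ and $d_k=z_k-y_k$.

Write $L=L_0+\sum_AL_A$. Here $L_0$ is the density of the law of the traces restricted to the event $|U|<i_J'$. Likewise, $L_A$ corresponds to the event that $|U|\ge i_J'$ and the itinerary is $A$. Then
\begin{equation}\label{split}
\Phi_n(s)\le\E_QL_0^s+\sum_A\E_QL_A^s.
\end{equation}
By the inequalities of Jensen and Chernoff, the first term is at most $e^{-sm/(2t^2)}$. This is negligible, since $m/\theta\to\infty$.

\vs

Fix an itinerary $A$ of positive probability. Call $k$ \textit{regular} if $|d_k|\le Kt$, and define
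$$G=\prod_{k\text{ regular}}F_{d_k}\Big(U(i_k,i_k'],\ V\big(i_k+(y_k+1)w,\ i_k'+z_kw\big]\Big).$$
Set $G=0$ if the traces are too short to contain these pieces. For a walk with itinerary $A$, the $k$th piece of $V$ lies within $(N(i_k),N(i_k')]$. So the pieces are disjoint, and
$$\E_QG^s\le\prod_{k\text{ regular}}\phi.$$

On the event defining $L_A$, the traces do contain the pieces, and $G>0$ almost surely. We may therefore bound $\E_Q[L_AG^{s-1}]$ in the infinite model, one stretch at a time. Condition on everything up to the start of the $k$th gap. By \eqref{walk}, each of the $w$ values of $N(i_k)$ allowed by $A$ has probability at most $Cw^{-1}e^{-|y_k-z_{k-1}|}$. These values correspond to the $w$ choices of $\eta$ in the definition of $F_{d_k}$. A regular stretch thus contributes a factor of at most
$$Ce^{-|y_k-z_{k-1}|}\,\E\big[F_{d_k}\cdot F_{d_k}^{s-1}\big]\le Ce^{-|y_k-z_{k-1}|}\phi.$$
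By \eqref{walk} again, any other stretch contributes at most $Ce^{-|y_k-z_{k-1}|}e^{Ct-|d_k|}$. H\"older's inequality now gives
\begin{align*}
\E_QL_A^s&\le\big(\E_Q[L_AG^{s-1}]\big)^s\big(\E_QG^s\big)^{1-s}\\
&\le\prod_{k=1}^JCe^{-s|y_k-z_{k-1}|}\prod_{k\text{ regular}}\phi\prod_{k\text{ not regular}}e^{s(Ct-|d_k|)}.
\end{align*}
Choose $K$ so that $\sum_{|d|>Kt}e^{s(Ct-|d|)}\le e^{-t}\le\phi$. Summing over the increments $y_k-z_{k-1}$ and $d_k$, we find that the sum in \eqref{split} is at most $(C_st\phi)^J$, where $C_s$ depends only on $s$. Finally, $J/\theta\to(1-1/t)/(t+1)$. Let $t\to\infty$ and then $\ep\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponent}]
Lemmas \ref{exactcuts} and \ref{roughcuts} give \eqref{renyi}. For $s<1$, Jensen's inequality gives $D\ge(s-1)^{-1}\log\Phi_n(s)$. Letting $s\uparrow1$ shows that $\liminf D/\theta\ge1/12$. Together with Lemma \ref{exactcuts}, this gives $I(U;V)=D\sim p^5n/24$.

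Now take $s=1/\sqrt3$, so that $\gamma'(s)=0$ and $\gamma(s)=-1/(36\sqrt3)$. Since $\min(1,L)\le L^s$, we have $\err\le\Phi_n(s)$. For the reverse bound, let $Q_s$ have density $L^s/\Phi_n(s)$ with respect to $Q$. Given $\ep>0$, for small enough fixed $\delta>0$ we have, by \eqref{renyi},
$$Q_s(|\log L|>\ep\theta)\le e^{-\delta\ep\theta}\,\frac{\Phi_n(s+\delta)+\Phi_n(s-\delta)}{\Phi_n(s)}\to0.$$
As $\min(1,L)\ge L^se^{-|\log L|}$, it follows that $\err\ge(1-o(1))e^{-\ep\theta}\Phi_n(s)$. Hence $\log(1/\err)\sim\theta/(36\sqrt3)$.
\end{proof}

\section{An Application to Pairing Traces}\label{application}

In DNA storage, reads of many strands arrive unlabelled, and must be grouped by origin before reconstruction can start \cite{clustering}. The simplest version has two reads of each strand. Take $N$ independent uniformly random $n$-bit strings, and two traces $U^{(a)},V^{(a)}$ of the $a$th string. We receive the $U^{(a)}$ in order and the $V^{(a)}$ in a uniformly random order. The task is to name the partner of each $U^{(a)}$.

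That mutual information governs such problems is familiar from database matching \cite{sge}. Theorem \ref{exponent} supplies its value and the concentration that is needed.

\begin{theorem}
Fix $\ep>0$, and let $p\to0$ and $p^5n\to\infty$. If $\log N\le(1-\ep)p^5n/24$, then some procedure names the right partner for an expected fraction $1-o(1)$ of the traces. If $\log N\ge(1+\ep)p^5n/24$, then every procedure does so for an expected fraction $o(1)$.
\end{theorem}

\begin{proof}
We first show that $(\log L)/D\to1$ in $P$-probability. For $\delta>0$ and $s<1$, Theorem \ref{exponent} gives
$$P\big(\log L\le(1-\delta)D\big)\le\Phi_n(s)e^{(1-s)(1-\delta)D}=\exp\left((1-s)D\Big(1-\delta-\frac{s(1+s)}2+o(1)\Big)\right).$$
This tends to $0$ if $s$ is close enough to $1$. The mean of $\log L$ is $D$, and the mean of its negative part is at most $1$, so the convergence follows.

\vs

In the first case, assign to each $U^{(a)}$ the trace with which it has the largest likelihood ratio. Its true partner has ratio above $e^{(1-\ep/2)D}$ with probability $1-o(1)$. By Markov's inequality, some other trace does so with probability at most $Ne^{-(1-\ep/2)D}\to0$.

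\vs

In the second case, call a true pair \textit{typical} if its likelihood ratio is at most $e^{(1+\ep/2)D}$. The expected number of pairs that are not typical is $o(N)$. Fix $\delta\in(0,1)$ and a set $B$ of $k=\lceil\delta N\rceil$ indices. If the pairs indexed by $B$ were drawn from $Q$ instead, their second members would be exchangeable given all the other traces. A procedure would then get all of them right with probability at most $1/k!$. Changing measure back, the probability that they are all typical and all named correctly is at most $e^{(1+\ep/2)Dk}/k!$.

There are at most $2^N$ sets $B$, and $\log k!\ge k(\log N-C_\delta)$. Since $D\to\infty$, the union bound tends to $0$. So with high probability fewer than $k$ typical pairs are named correctly. As $\delta$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
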